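# The Quadratic Sample Complexity of Sparse Linear Isotonic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse linear isotonic model (SLIM), the response is linear in unknown monotone transformations of $s$ out of $p$ predictors. For transelliptical predictors whose latent correlation matrix has eigenvalues at least $\lambda$, Chen and Banerjee estimated the coefficients from $n$ samples with error $O(\lambda^{-3/2}s\sqrt{\log p/n})$. This exceeds the usual sparse rate by a factor $\sqrt s$, which is now known to be removable under a Gaussian copula. We show that under the original assumptions no estimator can remove it. If $p\ge s^2$ and $\lambda\le s^{-\eta}$ for an arbitrary fixed $\eta>0$, their bound is minimax optimal in $n$, $p$, $s$ and $\lambda$ simultaneously. For constant $\lambda<1/2$, the minimax error is still at least $s^{1-\lambda}\sqrt{\log p/n}$ up to powers of $\log s$. The proof constructs Gaussian vectors whose signs hide one linear statistic, and we show that the exponent achieved by these vectors is the best possible.

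## 1 Introduction

Rank correlations make it possible to fit a linear model whose predictors are seen only through unknown increasing transformations. Chen and Banerjee [4] formalized this setting as the *sparse linear isotonic model* (SLIM),

$$\mathbb E[y\mid \mathbf x]=\langle\tilde{\boldsymbol\theta},\tilde{\mathbf x}\rangle,\qquad \tilde{\mathbf x}=(f_1(x_1),\dots,f_p(x_p)),\qquad \|\tilde{\boldsymbol\theta}\|_0\le s. \tag{1}$$

They assume that $(\tilde{\mathbf x},y)$ is elliptical and that the correlation matrix $\tilde{\boldsymbol\Sigma}$ of $\tilde{\mathbf x}$ has smallest eigenvalue $\lambda>0$. Their *Kendall's tau Dantzig selector* (KDS) $\check{\boldsymbol\theta}$ estimates $\boldsymbol\theta^*=\tilde{\boldsymbol\theta}/\sigma_y$, where $\sigma_y^2=\operatorname{Var}y$. By [4, Theorem 2], with high probability

$$\|\check{\boldsymbol\theta}-\boldsymbol\theta^*\|_2\le \frac{40\pi\, s}{\lambda^{3/2}}\sqrt{\frac{\log p}{n}}\qquad\text{when}\qquad n\ge\Big(\frac{24\pi}{\lambda}\Big)^2s^2\log p. \tag{2}$$

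There are good reasons to expect (2) to be loose. Its proof uses only entrywise concentration. Ordinary sparse regression has rate $\sqrt{s\log p/n}$, and Zhao [18] recently attained that rate for Gaussian $(\tilde{\mathbf x},y)$ with unknown transformations.

In this paper we prove lower bounds, valid for every estimator, which show that (2) leaves little or no room for improvement. For $p\ge s^2$ they can be summarized as follows.

Firstly, if $\lambda\le s^{-\eta}$ for a fixed $\eta>0$, the minimax error is of exact order

$$\min\Big\{\frac1{\sqrt\lambda},\ \frac{s}{\lambda^{3/2}}\sqrt{\frac{\log p}{n}}\Big\}.$$

The first term is attained by the zero estimator. Hence both the error bound and the sample size in (2) are optimal up to constants.

Secondly, for constant $\lambda<1/2$ the minimax error is at least $s^{1-\lambda}\sqrt{\log p/n}$, up to a factor $O(\log^{3/2}s)$. Elliptical copulas are therefore polynomially harder than Gaussian copulas for every such $\lambda$. Moreover, no guarantee of the form $C(\lambda)s^{1-\delta}\sqrt{\log p/n}$ with a fixed $\delta>0$ can hold for all $\lambda$, however large $n$ is.

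Thirdly, suppose that the largest eigenvalue is at most $\Lambda\le s$ and that $\lambda\le\Lambda^{-\eta}$. At sample sizes of the order required in (2), the minimax error is then of order $\lambda^{-3/2}\sqrt{s\Lambda\log p/n}$. KDS attains it with a smaller tuning parameter.

We write $c,C$ for positive absolute constants that may change from line to line, with subscripts indicating any dependence on parameters. The standard normal density and distribution function are $\varphi$ and $\Phi$. Signs of vectors are taken entrywise. For matrices, $\|\cdot\|_2$ is the spectral norm. Section 2 discusses earlier work, Section 3 describes the hard instances, Section 4 contains the theorems and proofs, and Section 5 states what remains open.

## 2 Related Work

Minimax lower bounds of order $\sqrt{s\log(p/s)/n}$ for sparse linear regression are given in [14, 15]. They apply to SLIMs by taking $f_j$ to be the identity, and we know of no stronger published lower bound for this model.

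Work on upper bounds has found several settings in which the unknown transformations cost nothing in rate. Han and Liu [7] obtained Gaussian rates for Kendall's tau in restricted spectral norm under a sign sub-Gaussian condition. Barber and Kolar [1] verified that condition for bounded condition numbers, and matched the Gaussian sample complexity for inference in transelliptical graphical models. Cai and Zhang [3] studied Gaussian copula regression, also with bounded condition numbers. The closest recent result is [18, Corollary 4.1]. Under a Gaussian copula, it gives a normal-score Lasso with error $C\lambda^{-1}\sqrt{s\log p/n}$ once $n\ge C_\lambda s\log p$, with no bound on the largest eigenvalue. Our theorems show that this guarantee cannot be extended to elliptical copulas by any method.

Our proof passes through an experiment in which only signs are observed. Dirksen, Maly and Rauhut [5] studied covariance estimation from signs and proved a lower bound for their particular estimator. Hill and Slawski [8] gave a Cramér–Rao bound for regression on a single dithered one-bit predictor.

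Several of our tools are classical. Invariance under marginal transformations underlies information bounds for copulas, as in [10]. The proof of Lemma 2 is a maximal correlation argument in the tradition of [17], and related data processing arguments appear for correlation estimation in [6]. Theorem 4 uses the method by which Brascamp and Lieb [2] bound the curvature of a marginal density.

## 3 Overview of the Construction

The construction has two steps. We first choose the radial law and the transformations so that the data reveal essentially only the signs of a Gaussian vector. We then choose that vector so that its signs carry very little information about the regression coefficients. The second step is built from the following objects.

**Definition 1 (block).** A *$\lambda$-block* of size $d$ is a vector $\mathbf w=\mathbf e+\zeta\mathbf t\in\mathbb R^d$. Here the *noise* $\mathbf e\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$ and the *input* $\zeta\sim\mathcal N(0,1)$ are independent, and

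$$\boldsymbol\Gamma\succeq\lambda\mathbf I,\qquad \operatorname{diag}(\boldsymbol\Gamma+\mathbf t\mathbf t^T)=\mathbf I,\qquad \|\mathbf t\|_2^2=\lambda,\qquad \kappa:=\mathbf t^T\boldsymbol\Gamma^{-1}\mathbf t\ge\tfrac12 .$$

Its *leakage* $\iota$ is the supremum over $u\in\mathbb R$ of the Fisher information about $u$ in $\mathbf S^u=\operatorname{sign}(\mathbf e+u\mathbf t)$. Equivalently, $\iota$ is the least constant such that

$$\Big|\frac{d}{du}\mathbb E\,\phi(\mathbf S^u)\Big|^2\le\iota\,\mathbb E\,\phi(\mathbf S^u)^2\qquad\text{for all }u\text{ and all real functions }\phi. \tag{3}$$

The number $\kappa\in[\frac12,1]$ is the Fisher information before signs are taken. A block with small leakage thus reveals its input through its values but hides it from its signs.

For $\lambda\le\frac12$ and integers $m\ge2$, $k\ge3$, let $\mathcal B(m,k)$ consist of $k+1$ groups of $m$ coordinates:

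$$
\begin{aligned}
w_{li}&=aG_l+\sqrt\lambda\,\epsilon_{li}, &&1\le l\le k,\ \ 1\le i\le m,\\
w_{0i}&=\frac b{\sqrt k}\sum_{l=1}^kG_l+\sqrt\lambda\,\epsilon_{0i}+\sqrt{\frac\lambda m}\,\zeta, &&1\le i\le m .
\end{aligned}\tag{4}
$$

All $G_l,\epsilon_{li},\zeta$ are independent standard normal variables, $a=\sqrt{1-\lambda}$, and $b=\sqrt{1-\lambda-\lambda/m}\ge\frac12$.

To read $\zeta$ from group $0$, one must know every $G_l$ accurately. But when $|G_l|$ is large, all signs in group $l$ agree and say little about its value. We will choose $k$ so that this happens to some group in almost every sample.

The hard instances combine one large block $\mathcal B_0$ with $M$ copies of a small block $\mathcal B_1$. They are indexed by $\boldsymbol\rho\in\mathbb R^M$ with $r=\|\boldsymbol\rho\|_2\le\frac12$.

**Construction 1.**

1. Draw independent standard normal variables $g_0,\zeta',\zeta_1,\dots,\zeta_M$.
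2. Put $\zeta_*=\sum_{j=1}^M\rho_j\zeta_j+\sqrt{1-r^2}\,\zeta'$ and $\zeta_0=(g_0+\zeta_*)/\sqrt2$.
3. Let $\mathbf w_0$ be a copy of $\mathcal B_0$ with input $\zeta_0$. For $j\ge1$, let $\mathbf w_j$ be a copy of $\mathcal B_1$ with input $\zeta_j$. Use fresh independent noise in each block.
4. Concatenate $\mathbf w_0,\dots,\mathbf w_M$, and pad with independent standard normal coordinates to obtain $\mathbf g\in\mathbb R^p$.

Here $g_0$ plays the role of the response and $\mathbf g$ that of the latent predictors. The regression of $g_0$ on $\mathbf g$ uses the small blocks to cancel their contribution to $\zeta_0$, so its coefficients encode $\boldsymbol\rho$. In the signs, however, the information about $\boldsymbol\rho$ is controlled by the *product* of the two leakages. This product can be as small as $O(\lambda^2/s)$.

## 4 Theoretical Analysis

### 4.1 Main Results

Let $\mathcal P(s,\lambda,\Lambda)$ be the class of laws of $(\mathbf x,y)$ that satisfy (1) with strictly increasing $f_j$, together with the following conditions.

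- **(C1)** The vector $(\tilde{\mathbf x},y)$ is centered and elliptical, has no atom at the origin, and has $0<\sigma_y<\infty$.
- **(C2)** The matrix $\tilde{\boldsymbol\Sigma}=\operatorname{Cov}\tilde{\mathbf x}$ has unit diagonal and eigenvalues in $[\lambda,\Lambda]$.

The setting of (2) is $\Lambda=\infty$. We define the minimax error from $n$ i.i.d. samples as

$$\mathcal R_n(s,\lambda,\Lambda)=\inf\Big\{\varepsilon:\ \text{some estimator has }\sup_{\mathcal P(s,\lambda,\Lambda)}\mathbb P\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2>\varepsilon\big)\le\tfrac13\Big\}.$$

Unless stated otherwise, we assume

$$n\ge2,\qquad 160\le s\le p/4,\qquad 0<\lambda\le\tfrac12,\qquad 4\le\Lambda\le\infty,$$

and write $D=\min\{s,\Lambda\}$.

**Theorem 1.** *Let $\eta>0$. If $\lambda\le D^{-\eta}$, then*

$$\mathcal R_n(s,\lambda,\Lambda)\ge\frac{c_\eta}{\sqrt\lambda}\min\Big\{1,\ \frac1\lambda\sqrt{\frac{sD\log(p/s)}{n}}\Big\}.$$

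**Theorem 2.** *For every $\lambda\le\frac12$,*

$$\mathcal R_n(s,\lambda,\infty)\ge\frac{c}{\sqrt\lambda}\min\Big\{1,\ \frac{s^{1-\lambda}}{\lambda(1+\lambda\log s)\sqrt{\log s}}\sqrt{\frac{\log(p/s)}{n}}\Big\}.$$

The next bound matches Theorem 1 whenever $\log(p/s)$ is of order $\log p$. For $\Lambda\ge s$ it follows from (2), and for $\Lambda<s$ it is a refinement of the analysis in [4].

**Theorem 3.** *There is an absolute constant $C_0$ such that, if $\Lambda\ge s$ or $n\ge C_0\lambda^{-2}s^2\log p$, then*

$$\mathcal R_n(s,\lambda,\Lambda)\le\frac{C}{\sqrt\lambda}\min\Big\{1,\ \frac1\lambda\sqrt{\frac{sD\log p}{n}}\Big\}.$$

**Remark.** For $p\ge s^2$, Theorem 2 matches (2) within a factor $O(\sqrt{\log s})$ as soon as $\lambda\le1/\log s$. All our hard instances have $\sigma_y=1$, so the lower bounds apply equally to $\tilde{\boldsymbol\theta}$. They also share one radial law, which may be disclosed to the estimator.

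### 4.2 Reducing the Observations to Signs

An estimator may use the numerical values of $\mathbf x$ and the untransformed response $y$. The following lemma removes this information by placing each sample on its own scale.

**Lemma 1.** *Given $n$ and $p$, there exist a bounded random variable $\xi>0$ with $\mathbb E\xi^2=1$, and random increasing bijections $h_1,\dots,h_p$ of $\mathbb R$, with the following property. Let $(g_{ij})_{1\le i\le n,\,0\le j\le p}$ be any array with standard normal marginals. Let $\xi_1,\dots,\xi_n$ be i.i.d. copies of $\xi$, with the three families $(g_{ij})$, $(\xi_i)$, $(h_j)$ independent. Put*

$$y_i=\xi_ig_{i0},\qquad x_{ij}=h_j(\xi_ig_{ij})\quad(1\le j\le p). \tag{5}$$

*Then replacing every $g_{ij}$ by its sign changes the law of the data (5) by at most $1/8$ in total variation.*

*Proof:* Let $L>0$. Draw independent variables $K_i$ uniform on $\{1,\dots,8n^2\}$ and $W_i,U_{jk}$ uniform on $[0,L]$, where $1\le k\le8n^2$. Define

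$$\log\xi_i=\mu+5LK_i+W_i,$$

with the constant $\mu$ chosen so that $\mathbb E\xi_i^2=1$.

On the interval $I_k=\mu+5Lk+[-L,2L]$, put $H_j(u)=u+U_{jk}$. Interpolate linearly between consecutive intervals, and continue with slope one beyond the two extreme intervals. The gaps have length $2L$, so $H_j$ is strictly increasing. Let $h_j(0)=0$ and $h_j(v)=\operatorname{sign}(v)\exp H_j(\log|v|)$ for $v\ne0$.

Write $a_{ij}=\log|g_{ij}|$ and

$$\Delta=\sum_i\Big(|a_{i0}|+\sum_{j\ge1}|a_{ij}-a_{i0}|\Big).$$

Condition on $(g_{ij})$ and $(K_i)$, and suppose that the $K_i$ are distinct and $\Delta\le L$. Then $|a_{ij}|\le L$, so $\log|\xi_ig_{ij}|\in I_{K_i}$. Consequently

$$\log|y_i|-\mu-5LK_i=W_i+a_{i0},\qquad \log|x_{ij}|-\log|y_i|=U_{jK_i}+a_{ij}-a_{i0}.$$

These $n(p+1)$ quantities, together with the signs and the $K_i$, determine the data. They are uniform on a translate of $[0,L]^{n(p+1)}$ by a vector of $\ell_1$ norm $\Delta$. Replacing the $g_{ij}$ by their signs removes the translation, which changes the conditional law by at most $\Delta/L$. This bound holds trivially when $\Delta>L$.

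The $K_i$ fail to be distinct with probability at most $1/16$, so the total variation distance is at most $1/16+\mathbb E\Delta/L$. Since $\mathbb E\Delta\le Cnp$, taking $L=16Cnp$ completes the proof. ∎

Suppose that the rows of the array are i.i.d. copies of a centered Gaussian vector $(g_0,\mathbf g)$. For each realization of $(h_j)$, the data (5) are then i.i.d. and satisfy (C1), with $f_j=h_j^{-1}$, $\sigma_y=1$ and $\tilde{\boldsymbol\Sigma}=\operatorname{Cov}\mathbf g$. The residual of the regression of $g_0$ on $\mathbf g$ is independent of $(\xi,\mathbf g)$. Therefore $\tilde{\boldsymbol\theta}=\boldsymbol\theta^*$ is exactly the coefficient vector of that regression.

### 4.3 From Blocks to a Lower Bound

**Lemma 2.** *Let $\mathcal B_0$ be a $\lambda$-block of size at most $s/2$ and $\mathcal B_1$ a $\lambda$-block of size $8$, with leakages $\iota_0$ and $\iota_1$. Suppose that both satisfy $\|\boldsymbol\Gamma\|_2+2\lambda\le\Lambda$. Then*

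$$\mathcal R_n(s,\lambda,\Lambda)\ge\frac c{\sqrt\lambda}\min\Big\{1,\sqrt{\frac{s\log(p/s)}{n\,\iota_0\iota_1}}\Big\}.$$

*Proof:* Put $M=\lfloor(p-s/2)/8\rfloor$ and $s_1=\lfloor s/16\rfloor$. We use Construction 1 with $s_1$-sparse vectors $\boldsymbol\rho$ of a common norm $r\in(0,\frac12]$. Write $\boldsymbol\Gamma_j,\mathbf t_j,\kappa_j$ for the parameters of $\mathbf w_j$.

*Eigenvalues.* Every input has variance one, so $\operatorname{Cov}\mathbf g$ has unit diagonal. It equals

$$\operatorname{diag}(\boldsymbol\Gamma_0,\dots,\boldsymbol\Gamma_M,\mathbf I)+\mathbf P\mathbf C\mathbf P^T,$$

where $\mathbf C$ is the covariance of $(\zeta_0,\dots,\zeta_M)$ and the columns of $\mathbf P$ are the $\mathbf t_j$ padded with zeros. We have $\mathbf P^T\mathbf P=\lambda\mathbf I$ and $\|\mathbf C\|_2=1+r/\sqrt2\le2$. Hence (C2) holds.

*Coefficients.* Define $\ell_j=\langle\boldsymbol\Gamma_j^{-1}\mathbf t_j,\mathbf w_j\rangle/\kappa_j$. This is $\zeta_j$ plus independent Gaussian noise of variance $1/\kappa_j$. The vectors $\mathbf w_j-\ell_j\mathbf t_j$ are uncorrelated with, and hence independent of, $(g_0,\ell_0,\dots,\ell_M)$. It follows that $\mathbb E[g_0\mid\mathbf g]=\mathbb E[g_0\mid\ell_0,\dots,\ell_M]$.

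With $\nu=\kappa_1/(1+\kappa_1)\ge\frac13$, let

$$\ell_*=\ell_0-\mathbb E[\ell_0\mid\ell_1,\dots,\ell_M]=\ell_0-\frac\nu{\sqrt2}\sum_{j\ge1}\rho_j\ell_j .$$

The pair $(g_0,\ell_*)$ is independent of $(\ell_1,\dots,\ell_M)$, and

$$\operatorname{Cov}(g_0,\ell_*)=\frac1{\sqrt2},\qquad\operatorname{Var}\ell_*=1+\frac1{\kappa_0}-\frac{\nu r^2}2\le3 .$$

Thus $\mathbb E[g_0\mid\mathbf g]=\alpha\ell_*$, where $\alpha\ge1/(3\sqrt2)$ depends on $\boldsymbol\rho$ only through $r$.

The coefficient vector $\boldsymbol\theta_{\boldsymbol\rho}$ therefore has at most $s/2+8s_1\le s$ nonzero entries. Its part in block $j\ge1$ is $-(\alpha\nu\rho_j/\sqrt2)\,\boldsymbol\Gamma_1^{-1}\mathbf t_1/\kappa_1$. The vector $\boldsymbol\Gamma_1^{-1}\mathbf t_1/\kappa_1$ has inner product one with $\mathbf t_1$, so its norm is at least $\lambda^{-1/2}$. We obtain

$$\|\boldsymbol\theta_{\boldsymbol\rho}-\boldsymbol\theta_{\boldsymbol\rho'}\|_2\ge\frac{\|\boldsymbol\rho-\boldsymbol\rho'\|_2}{18\sqrt\lambda}. \tag{6}$$

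*Information in the signs.* The padding is independent of everything else and can be ignored. Let $P_{\boldsymbol\rho}$ be the joint law of

$$\mathbf S=\operatorname{sign}(g_0,\mathbf w_0),\qquad\mathbf S'=\operatorname{sign}(\mathbf w_1,\dots,\mathbf w_M).$$

In this step, expectations and $L^2$ norms are taken in the model with parameter $\mathbf 0$. In that model $(\zeta_*,\mathbf S)$ is independent of $(\zeta_1,\dots,\zeta_M,\mathbf S')$.

Put $\bar\zeta=\sum_j\rho_j\zeta_j/r$. Changing the parameter from $\mathbf 0$ to $\boldsymbol\rho$ only changes the conditional law of $\zeta_*$ from $\mathcal N(0,1)$ to $\mathcal N(r\bar\zeta,1-r^2)$. By Mehler's formula, the likelihood ratio is the $L^2$-convergent series $\sum_{i\ge0}r^i\mathsf H_i(\zeta_*)\mathsf H_i(\bar\zeta)$, where the $\mathsf H_i$ are the orthonormal Hermite polynomials. Conditioning on the signs gives

$$\frac{dP_{\boldsymbol\rho}}{dP_{\mathbf 0}}-1=\sum_{i\ge1}r^i\,\mathbb E[\mathsf H_i(\zeta_*)\mid\mathbf S]\;\mathbb E[\mathsf H_i(\bar\zeta)\mid\mathbf S']. \tag{7}$$

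For a function $\phi$, let $F(\zeta_1,\dots,\zeta_M)=\mathbb E[\phi(\mathbf S')\mid\zeta_1,\dots,\zeta_M]$. Given the inputs, the scores of the $M$ sign vectors are independent and centered, with variances at most $\iota_1$. Bessel's inequality gives

$$\|\nabla F\|_2^2\le\iota_1\,\mathbb E[\phi(\mathbf S')^2\mid\zeta_1,\dots,\zeta_M].$$

By the Gaussian Poincaré inequality, $\operatorname{Var}F\le\iota_1\mathbb E\phi^2$. Hence $|\mathbb E[\mathsf H_i(\bar\zeta)\phi(\mathbf S')]|^2\le\iota_1\mathbb E\phi^2$ for all $i\ge1$ and all $\phi$. This means that

$$\big\|\mathbb E[\mathsf H_i(\bar\zeta)\mid\mathbf S']\big\|_{L^2}^2\le\iota_1 .$$

Next take $F(u)=\mathbb E[\phi(\mathbf S)\mid\zeta_*=u]$. Applying (3) conditionally on $g_0$, and then Jensen's inequality, gives $F'(u)^2\le\frac{\iota_0}2\mathbb E[\phi(\mathbf S)^2\mid\zeta_*=u]$. The same argument as before yields $\|\mathbb E[\mathsf H_i(\zeta_*)\mid\mathbf S]\|_{L^2}^2\le\iota_0/2$.

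By independence and the triangle inequality in (7),

$$\mathrm{KL}(P_{\boldsymbol\rho}\|P_{\mathbf 0})\le\chi^2(P_{\boldsymbol\rho}\|P_{\mathbf 0})\le\Big(\frac r{1-r}\Big)^2\frac{\iota_0\iota_1}2\le2r^2\iota_0\iota_1. \tag{8}$$

*Testing.* We use the following packing bound [12, Lemma 4.10]. If $M\ge4s_1$, there is a set $\mathcal V\subset\{0,1\}^M$ of vectors of weight $s_1$, with pairwise Hamming distances above $s_1/2$, such that $\log|\mathcal V|\ge0.233\,s_1\log(M/s_1)$. In our case $M/s_1\ge p/s\ge4$ and $s_1\ge10$. So $\log|\mathcal V|\ge4\log2$ and $\log|\mathcal V|\ge cs\log(p/s)$.

Let $\boldsymbol\rho$ be uniform on $rs_1^{-1/2}\mathcal V$, with

$$r^2=\min\Big\{\frac14,\ \frac{\log|\mathcal V|}{16\,n\,\iota_0\iota_1}\Big\}.$$

By (8), the mutual information between $\boldsymbol\rho$ and the signs of $n$ samples is at most $\frac18\log|\mathcal V|$. Fano's inequality shows that every randomized rule based on these signs misidentifies $\boldsymbol\rho$ with probability at least $1-\frac18-\frac14=\frac58$. By Lemma 1, every rule based on the data (5) does so with probability at least $\frac12$.

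By (6), distinct coefficient vectors are more than $r/(26\sqrt\lambda)$ apart. Every estimator therefore has error above $r/(52\sqrt\lambda)$ with probability at least $\frac12$, on average over $\boldsymbol\rho$ and $(h_j)$. The same is then true for some fixed $\boldsymbol\rho$ and $(h_j)$, and these define a law in $\mathcal P(s,\lambda,\Lambda)$. ∎

### 4.4 Bounding the Leakage

It remains to analyze the blocks (4). The first bound below is useful when $\lambda$ is polynomially small, and the second when $\lambda$ is larger.

**Lemma 3.** *The vector $\mathcal B(m,k)$ is a $\lambda$-block of size $(k+1)m$ with $\|\boldsymbol\Gamma\|_2+2\lambda\le2m$. Put*

$$R=\sqrt{\frac{2\lambda\log(2m)}{1-\lambda}},\qquad q=\frac{e^{-R^2/2}}{19(1+R)} .$$

*Then its leakage satisfies both*

$$\iota\le9(2R)^k+144\,k2^k\frac\lambda m \tag{9}$$

*and*

$$\iota\le9e^{-kq/8}+\frac{72(1+R)^2}{q}\cdot\frac\lambda m . \tag{10}$$

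*Proof:* The unit variances, $\boldsymbol\Gamma\succeq\lambda\mathbf I$ and $\|\mathbf t\|_2^2=\lambda$ are immediate from (4). The loadings of $G_1,\dots,G_k$ have Gram matrix $ma^2\mathbf I+mb^2\mathbf 1\mathbf 1^T/k$. Hence $\|\boldsymbol\Gamma\|_2+2\lambda\le3\lambda+2m(1-\lambda)\le2m$.

If $\bar w_l$ denotes the mean of group $l$, the linear statistic

$$\sqrt{\frac m\lambda}\Big(\bar w_0-\frac b{a\sqrt k}\sum_{l\ge1}\bar w_l\Big)$$

equals $\zeta$ plus independent noise of variance $1+b^2/a^2\le2$. Since $\kappa=\max_{\mathbf v\ne\mathbf 0}\langle\mathbf v,\mathbf t\rangle^2/\mathbf v^T\boldsymbol\Gamma\mathbf v$, this proves $\kappa\ge\frac12$.

*A general bound.* Define $A=b\sqrt{m/(\lambda k)}$, so that $A^{-2}\le4k\lambda/m$, and let

$$R_l=\frac{\sqrt\lambda}a\max_i|\epsilon_{li}|,\qquad\omega_l=\min\{1,(|G_l|-R_l)_+^2\},\qquad N=1+A^2\sum_{l=1}^k\omega_l .$$

We claim that

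$$\iota\le9\,\mathbb E[1/N]. \tag{11}$$

Set $\zeta=u$ and $Z=m^{-1/2}\sum_i\epsilon_{0i}$. Condition on all $\epsilon_{li}$ with $l\ge1$ and on the residuals $\epsilon_{0i}-Z/\sqrt m$. The variables $Z,G_1,\dots,G_k$ remain independent and standard normal. Group $0$ is now a function of

$$Y=u+Z+A\sum_lG_l .$$

We can therefore write $\phi(\mathbf S^u)=\Psi(Y,\mathbf G)$ with a function $\Psi$ that does not depend on $u$. When its other arguments are fixed, $\Psi$ is constant in $G_l$ on each of the half-lines $G_l>R_l$ and $G_l<-R_l$.

The density of $(Y,\mathbf G)$ is $\pi_u=\varphi(Z)\prod_l\varphi(G_l)$, where $Z=Y-u-A\sum_lG_l$. It satisfies

$$\partial_u\pi_u=Z\pi_u,\qquad \partial_l\pi_u=(AZ-G_l)\pi_u,$$

where $\partial_l$ is the derivative in $G_l$ at fixed $Y$.

Let $F_l=A\omega_l/N$. This is a bounded Lipschitz function of $\mathbf G$ that vanishes when $|G_l|\le R_l$. Integrating over the two half-lines separately gives $\int\Psi\,\partial_l(F_l\pi_u)=0$. We subtract these $k$ identities from $\frac d{du}\mathbb E\Psi=\mathbb E[\Psi Z]$ and use $1-A\sum_lF_l=1/N$. The result is

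$$\frac d{du}\mathbb E\Psi=\mathbb E\Big[\Psi\cdot\Big(\frac ZN+\delta(\mathbf F)\Big)\Big],\qquad\delta(\mathbf F)=\sum_l(G_lF_l-\partial_lF_l). \tag{12}$$

The standard Gaussian divergence identity [13, Proposition 1.3.1] gives

$$\mathbb E\,\delta(\mathbf F)^2=\mathbb E\|\mathbf F\|_2^2+\mathbb E\sum_{j,l}\partial_jF_l\,\partial_lF_j\le\mathbb E\|\mathbf F\|_2^2+\mathbb E\sum_{j,l}(\partial_jF_l)^2 .$$

Since $\omega_l^2\le\omega_l$, we have $\|\mathbf F\|_2^2\le(N-1)/N^2$. Also

$$\partial_jF_l=\frac{A\,\partial_j\omega_j}N\Big(\mathbf 1_{\{j=l\}}-\frac{A^2\omega_l}N\Big).$$

The numbers $A^2\omega_l/N$ are nonnegative and sum to at most one, so the squares of the last factor sum over $l$ to at most $2$. Moreover $(\partial_j\omega_j)^2\le4\omega_j$ almost everywhere. Hence $\sum_{j,l}(\partial_jF_l)^2\le8/N$.

As $Z$ is centered and independent of $\mathbf G$,

$$\mathbb E\Big(\frac ZN+\delta(\mathbf F)\Big)^2\le\mathbb E\Big[\frac1{N^2}+\frac{N-1}{N^2}+\frac8N\Big]=9\,\mathbb E[1/N].$$

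Averaging (12) over the conditioned variables and applying the Cauchy–Schwarz inequality proves (11).

For the rest of the proof, note that the $\omega_l$ are i.i.d. The usual bounds for Gaussian maxima give $\mathbb ER_l\le R$ and $\mathbb P(R_l>R)\le me^{-\log(2m)}=\frac12$.

*Proof of (9).* By (11) we may assume $R<1$. Let $T=\max_l\sqrt{\omega_l}$. The density of $|G_l|$ is at most one, so $\mathbb P(T\le v)\le(R+v)^k$ for $0\le v<1$. Since $k\ge3$,

$$\mathbb E[T^{-2};\,T>R]\le1+\int_R^12v^{-3}(2v)^k\,dv\le2^{k+2}.$$

Using $N\ge1+A^2T^2$, we get $\mathbb E[1/N]\le(2R)^k+2^{k+2}A^{-2}$, which gives (9).

*Proof of (10).* Let $h=1/(1+R)$. Then

$$\mathbb P(\omega_l\ge h^2)\ge\tfrac12\mathbb P(|G_l|\ge R+h)\ge h\varphi(R+2h)\ge he^{-2}\varphi(R)\ge q .$$

By Chernoff's bound, at least $kq/2$ indices have $\omega_l\ge h^2$, except with probability at most $e^{-kq/8}$. Hence $\mathbb E[1/N]\le e^{-kq/8}+2/(A^2kqh^2)$, which gives (10). ∎

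The block $\mathcal B(2,3)$ has size $8$ and, by (9), leakage at most $C\lambda$. We always use it as $\mathcal B_1$. Call $V>0$ *attainable* if some $\mathcal B(m,k)$ with $(k+1)m\le s/2$ and $2m\le\Lambda$ has leakage at most $\lambda/V$. For attainable $V$, Lemma 2 gives

$$\mathcal R_n(s,\lambda,\Lambda)\ge\frac c{\sqrt\lambda}\min\Big\{1,\frac1\lambda\sqrt{\frac{sV\log(p/s)}n}\Big\}. \tag{13}$$

A small absolute constant is always attainable, again by $\mathcal B(2,3)$.

*Proof of Theorem 1:* By (13) it suffices to attain $V=c_\eta D$. Let $k=\lceil4+4/\eta\rceil$ and $m=\lfloor D/(2k+2)\rfloor$. If $m<2$, then $D<4k+4$ and a constant $V$ suffices.

Otherwise $\mathcal B(m,k)$ meets both size constraints, and $m\le D\le\lambda^{-1/\eta}$. Therefore

$$2R\le4\sqrt{\lambda\log(2\lambda^{-1/\eta})}\le C_\eta\lambda^{1/4},\qquad(2R)^k\le C_\eta\lambda^{1+1/\eta}\le C_\eta\frac\lambda m .$$

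Now (9) gives $\iota\le C_\eta\lambda/m\le C_\eta\lambda/D$. ∎

*Proof of Theorem 2:* For $\lambda\le1/s$, apply Theorem 1 with $\eta=1$. So assume $\lambda>1/s$, and put $L=1+\lambda\log s$ and $\beta=\lambda/(1-\lambda)\le1$.

For $2\le m\le s$ we have $1+R\le C\sqrt L$ and

$$1/q=19(1+R)(2m)^\beta\le C\sqrt L\,m^\beta .$$

Choose $k=\lceil16q^{-1}\log s\rceil$, so that $e^{-kq/8}\le s^{-2}\le\lambda/m$. By (10), the leakage and size of $\mathcal B(m,k)$ satisfy

$$\iota\le CL^{3/2}\lambda\,m^{\beta-1},\qquad(k+1)m\le C_1\sqrt L\,(\log s)\,m^{1/(1-\lambda)},$$

for an absolute constant $C_1\ge1$.

Let $X=s/(2C_1\sqrt L\log s)$ and $m=\lfloor X^{1-\lambda}\rfloor$. If $m\ge2$, the block has size at most $s/2$. Since $(1-\beta)(1-\lambda)=1-2\lambda$, the value

$$V=cL^{-3/2}X^{1-2\lambda}\ge\frac{c'\,s^{1-2\lambda}}{L^2\log s} \tag{14}$$

is attainable. If $m<2$, then $X<4$, and $\mathcal B(2,3)$ attains the same value provided $c$ is small enough. Substituting (14) into (13) completes the proof. ∎

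### 4.5 The Matching Upper Bound

Let $\hat{\mathbf T}=[\hat t_{jl}]$ be the sample Kendall's tau matrix of the predictors, and let $\hat{\mathbf b}$ contain their sample Kendall correlations with $y$. Put $\hat{\boldsymbol\Sigma}=\sin(\frac\pi2\hat{\mathbf T})$ and $\hat{\boldsymbol\beta}=\sin(\frac\pi2\hat{\mathbf b})$, entrywise. The KDS of [4] minimizes $\|\boldsymbol\theta\|_1$ subject to $\|\hat{\boldsymbol\Sigma}\boldsymbol\theta-\hat{\boldsymbol\beta}\|_\infty\le\gamma_n$. By the arcsine formula for elliptical laws [11], the population versions $\mathbf T=[t_{jl}]$ and $\mathbf b$ satisfy $\sin(\frac\pi2\mathbf T)=\tilde{\boldsymbol\Sigma}$ and $\sin(\frac\pi2\mathbf b)=\tilde{\boldsymbol\Sigma}\boldsymbol\theta^*$.

*Proof of Theorem 3:* Since $\boldsymbol\theta^{*T}\tilde{\boldsymbol\Sigma}\boldsymbol\theta^*\le1$, we have $\|\boldsymbol\theta^*\|_2\le\lambda^{-1/2}$. The zero estimator therefore gives the first term of the minimum. It also settles the case in which $\Lambda\ge s$ and $n<C_0\lambda^{-2}s^2\log p$. Assume from now on that $n\ge C_0\lambda^{-2}s^2\log p$.

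We use Hoeffding's and Bernstein's inequalities for U-statistics of order two. They hold as for an average of $\lfloor n/2\rfloor$ independent copies of the kernel [9, Section 5]. With probability at least $1-1/p$, all entries of $\hat{\mathbf T}-\mathbf T$ and $\hat{\mathbf b}-\mathbf b$ are at most $\varepsilon_n=C\sqrt{\log p/n}$ in magnitude. Taylor's formula then gives

$$|(\hat{\boldsymbol\Sigma}\boldsymbol\theta^*-\hat{\boldsymbol\beta})_j|\le C\Big(|U_j-\mathbb EU_j|+\varepsilon_n^2\sqrt{s/\lambda}+\varepsilon_n\Big),$$

where $U_j=\sum_lv^j_l\hat t_{jl}$ and $v^j_l=\theta_l^*\cos(\frac\pi2t_{jl})$.

The kernel of $U_j$ is $\operatorname{sign}(x_j-x_j')\langle\mathbf v^j,\operatorname{sign}(\mathbf x-\mathbf x')\rangle$. It is bounded by $\sqrt{s/\lambda}$, and its second moment is $\mathbf v^{jT}\mathbf T\mathbf v^j\le\|\mathbf T\|_2/\lambda$. The arcsine series expresses $\mathbf T$ as a convex combination of Hadamard powers of $\tilde{\boldsymbol\Sigma}$. Schur's inequality therefore gives $\|\mathbf T\|_2\le\Lambda$, as in [16]. So the second moment is at most $D/\lambda$.

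By Bernstein's inequality and $n\ge s\log p$, we have $\max_j|U_j-\mathbb EU_j|\le C\sqrt{D\log p/(\lambda n)}$ with probability at least $1-1/p$. On the two events together, $\boldsymbol\theta^*$ is feasible for

$$\gamma_n=C\sqrt{\frac{D\log p}{\lambda n}}.$$

The rest follows [4]. The error $\mathbf z=\check{\boldsymbol\theta}-\boldsymbol\theta^*$ satisfies $\|\mathbf z\|_1\le2\sqrt s\|\mathbf z\|_2$ and $\|\hat{\boldsymbol\Sigma}\mathbf z\|_\infty\le2\gamma_n$. Hence

$$(\lambda-2\pi s\varepsilon_n)\|\mathbf z\|_2^2\le\mathbf z^T\hat{\boldsymbol\Sigma}\mathbf z\le4\sqrt s\,\gamma_n\|\mathbf z\|_2 .$$

For large $C_0$ the factor on the left is at least $\lambda/2$. Thus $\|\mathbf z\|_2\le8\sqrt s\,\gamma_n/\lambda$ with probability at least $1-2/p$. ∎

### 4.6 Sharpness of the Leakage Exponent

For constant $\lambda$, the exponent $1-\lambda$ in Theorem 2 comes from blocks of size $d$ with leakage about $d^{2\lambda-1}$. We now show that no block has a better exponent, and that the polynomial loss of information disappears when $\lambda>\frac12$.

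**Theorem 4.** *Fix $\lambda\in(0,\frac12)$ and let $d\ge80$. The infimum of the leakage over all $\lambda$-blocks of size at most $d$ lies between $c_\lambda d^{2\lambda-1}$ and $C_\lambda d^{2\lambda-1}\log^3d$. If instead $\lambda\in(\frac12,1)$, every $\lambda$-block of any size has leakage at least $c_\lambda$.*

*Proof:* The upper bound follows from (14) with $s=2d$ when $\lambda>1/(2d)$, and from $\mathcal B(2,3)$ otherwise. For the lower bounds, consider any block and let $d\ge1$ denote its size.

Write $\mathbf e=\mathbf z+\sqrt\lambda\boldsymbol\epsilon$ with $\mathbf z=\mathbf B\mathbf G$, where $\mathbf B\mathbf B^T=\boldsymbol\Gamma-\lambda\mathbf I$ and $\mathbf G,\boldsymbol\epsilon$ are independent standard Gaussian vectors. The probability $P_u(\mathbf S)$ of a sign pattern is a constant multiple of $\int e^{-U}d\mathbf G$, where

$$U=\tfrac12\|\mathbf G\|_2^2-\sum_j\log\Phi\big(S_j(z_j+ut_j)/\sqrt\lambda\big).$$

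At $u=0$ we have $-\partial_u^2\log P_u(\mathbf S)=\mathbb E[\partial_u^2U\mid\mathbf S]-\operatorname{Var}(\partial_uU\mid\mathbf S)$.

Put $\psi=-(\log\Phi)''>0$, and let $\mathbf H$ be diagonal with entries $H_j=\lambda^{-1}\psi(S_jz_j/\sqrt\lambda)$. Then

$$\partial_u^2U=\mathbf t^T\mathbf H\mathbf t,\qquad\nabla_{\mathbf G}\partial_uU=\mathbf B^T\mathbf H\mathbf t,\qquad\nabla^2_{\mathbf G}U=\mathbf I+\mathbf B^T\mathbf H\mathbf B .$$

The Brascamp–Lieb inequality [2, Theorem 4.1] states that $\operatorname{Var}F\le\mathbb E[\nabla F^T(\nabla^2U)^{-1}\nabla F]$ under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$. We apply it to $F=\partial_uU$, use the Woodbury identity, and average over $\mathbf S$. This gives

$$\iota\ge\mathbb E\big[\mathbf t^T(\mathbf H^{-1}+\mathbf B\mathbf B^T)^{-1}\mathbf t\big]\ge\mathbb E\sup_{\mathbf v\ne\mathbf 0}\frac{\langle\mathbf v,\mathbf t\rangle^2}{\mathbf v^T(\mathbf H^{-1}+\boldsymbol\Gamma)\mathbf v}. \tag{15}$$

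The function $\psi$ is positive and continuous, tends to one at $-\infty$, and exceeds $\varphi$ on $[1,\infty)$. Thus $\psi(x)\ge ce^{-x^2/2}$, and $1/H_j\le C\lambda Y_j$ with $Y_j=e^{z_j^2/(2\lambda)}$. Since $\operatorname{Var}z_j\le1-\lambda$,

$$\mathbb P(Y_j>x)\le x^{-\beta}\quad\text{for }x>0,\qquad\beta=\frac\lambda{1-\lambda}.$$

Let $\mathbf v=\boldsymbol\Gamma^{-1}\mathbf t$. Then $\langle\mathbf v,\mathbf t\rangle=\mathbf v^T\boldsymbol\Gamma\mathbf v=\kappa\in[\frac12,1]$ and $\|\mathbf v\|_2^2\le1/\lambda$.

If $\lambda>\frac12$, then $\beta>1$ and $\mathbb EY_j\le C_\lambda$. Using $\mathbf v$ in (15) and applying Jensen's inequality gives $\iota\ge c_\lambda$.

If $\lambda<\frac12$, let $x_0=16^{1/\beta}d^{1-\lambda}$ and $J=\{j:Y_j>x_0\}$. Then $\mathbb P(j\in J)\le d^{-\lambda}/16$ and $\mathbb E\min\{Y_j,x_0\}\le x_0^{1-\beta}/(1-\beta)$. It follows that

$$\mathbb E\sum_{j\in J}|v_jt_j|\le\frac1{16},\qquad\mathbb E\sum_{j\in J}|v_j|\le C_\lambda d^{1/2-\lambda},\qquad\mathbb E\sum_{j\notin J}\frac{v_j^2}{H_j}\le C_\lambda d^{1-2\lambda}.$$

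By Markov's inequality, with probability at least $\frac14$ all three sums are at most four times these bounds. On that event, let $\mathbf v'$ be $\mathbf v$ with the entries in $J$ set to zero. Then $\langle\mathbf v',\mathbf t\rangle\ge\frac14$. As the entries of $\boldsymbol\Gamma$ are at most one in magnitude,

$$\mathbf v'^T(\mathbf H^{-1}+\boldsymbol\Gamma)\mathbf v'\le\sum_{j\notin J}\frac{v_j^2}{H_j}+2\kappa+2\Big(\sum_{j\in J}|v_j|\Big)^2\le C_\lambda d^{1-2\lambda}.$$

Substituting $\mathbf v'$ into (15) gives $\iota\ge c_\lambda d^{2\lambda-1}$. ∎

## 5 Conclusions

The error bound of Chen and Banerjee and its quadratic sample requirement reflect the difficulty of the transelliptical model itself. For $p\ge s^2$, they are optimal up to constants when $\lambda\le s^{-\eta}$, and up to powers of $\log s$ when $\lambda\le1/\log s$. For constant $\lambda<\frac12$, the error bound can be improved by at most a factor $s^\lambda$, up to logarithms.

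Two questions remain open. We have not constructed an estimator that gains this last factor. Theorem 4 shows only that no choice of blocks in Lemma 2 can improve the exponent of our lower bound. Also, the radial law in Lemma 1 depends on $n$ and $p$ and is spread over many scales. The assumptions of [4] permit this, but our results do not determine the rate for a fixed radial law or under a uniform bound on its kurtosis.
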